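# Frozen drift and chaotic diffusion of a continuous memory in a deterministic balanced network

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaotic network dynamics are a leading explanation for irregular cortical activity. Does noise of this origin degrade a continuous working memory in the same way as intrinsic neural noise? We answer this question for deterministic networks of binary neurons with independent Gaussian weights. A fixed number of groups of $N$ neurons are updated in cyclic order, and the mean field dynamics are assumed to have a stable ring of fixed points. This class includes balanced ring networks of any fixed coupling strength. We prove that the stored value is lost on the time scale $\sqrt N$, whereas with intrinsic noise it lasts for a time of order $N$. On the scale $\sqrt N$ it follows a velocity field fixed by the weights, which converges to a Gaussian field with an explicit covariance. Chaos adds fluctuations of size $N^{-1/4}$: the trajectories obtained by flipping one neuron in the initial state converge, as an ensemble, to a diffusion with an explicit coefficient. When the velocity field has zeros, the ring collapses to finitely many memories, where the state remains at least until time $N^{0.51}$.

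## Introduction

In a balanced network, large excitatory and inhibitory inputs nearly cancel, and chaotic fluctuations make single neurons fire irregularly [2]. Shaham and Burak [1] asked whether this apparent randomness has the same consequences for computation as true randomness. Their test case was the storage of a continuous parameter, which is especially sensitive to noise because nothing restores the state along a continuous attractor.

Their simulations of two coupled balanced networks showed three things. The stored value resembles an Ornstein–Uhlenbeck (OU) process. Its diffusion coefficient scales as $1/N$, as it does for intrinsically noisy neurons [3]. Finally, flipping single neurons in the initial state acts like drawing a new realization of the noise. Their calculation of the diffusion coefficient used correlation functions measured in simulations.

Here we obtain the limiting law of the stored value for a class of chaotic networks with an exact continuous attractor. Unlike the networks of [1], these have Gaussian weights and a fixed update schedule, so all variability between trials comes from chaos. We prove counterparts of the three observations. We also prove that diffusion does not set the lifetime of the memory. The weights that generate the chaos always generate a frozen drift as well, and this drift acts much sooner.

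#### Drift and diffusion in earlier work

Simulations and perturbative calculations have long indicated that heterogeneity causes drift and breaks a continuous attractor into discrete states [4–9]. Rigorous results exist for rotators with uniform weak coupling and external noise. Their phase diffuses on the scale $N$ [10], and independent random frequencies make it rotate on the scale $\sqrt N$ [11]. The latter theorem, due to Luçon and Poquet, is the closest precedent for ours. There the disorder and the noise are separate inputs to the model. Here both must be extracted from the repeated action of one random matrix.

The classical limit theorems for random networks [12, 13], and a recent one for balanced networks [14], concern bounded times. We use Bolthausen's Gaussian conditioning [15], which Li and Wei [16] extended to polynomially many steps of certain iterative algorithms. After $t$ steps, estimates of this type have errors of order $\sqrt{t/N}$, which is $N^{-1/4}$ at $t=\sqrt N$. We need the average displacement per step to precision $o(N^{-3/4})$. Closing this gap is the main technical step.

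## Results

### A deterministic network with a continuous attractor

There are $M$ groups of $N$ neurons, with states $\sigma_a\in\{0,1\}^N$. Neuron $i$ of each group has the label $\theta_i=i/N$. Fix a smooth $f:[0,1]\to\mathbb R^d$ with linearly independent components, the first equal to $1$. The population activities are
$$m_a=\frac1N\sum_i f(\theta_i)\sigma_{a,i},\qquad m=(m_1,\dots,m_M).$$
We write $\bar m_a$ for the first component of $m_a$.

The weights from group $c$ to group $a$ form a matrix $J_{ac}$. All entries are independent centered Gaussians, with variance $s_{ac}/N$ and $s_{ac}>0$. They are drawn once. Put $(J\sigma)_a=\sum_cJ_{ac}\sigma_c$. The groups are updated in cyclic order by
$$\sigma_{a,i}\leftarrow\Theta\big((J\sigma)_{a,i}+u_a(\theta_i,m)\big).\tag{1}$$
Here $\Theta$ is the Heaviside function. The smooth function $u_a$ contains the mean connectivity, the external input and the threshold. One update of a group is a *step*, and $M$ steps form a *sweep*. All parameters are fixed as $N\to\infty$.

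Let $\Phi$ be the standard normal distribution function, and let $\alpha_a(m)=\sum_cs_{ac}\bar m_c$. The mean field step $\mathsf G_a$ replaces $m_a$ by
$$G_a(m)=\int_0^1f(\theta)\,\Phi\big(u_a(\theta,m)/\sqrt{\alpha_a(m)}\big)\,d\theta .$$
Set $\mathsf G=\mathsf G_M\circ\dots\circ\mathsf G_1$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Assumption A.** The map $\mathsf G$ has a smoothly embedded circle of fixed points $\mu(x)$, $x\in\mathbb T$. At each of them, $1$ is an algebraically simple eigenvalue of the Jacobian, and all other eigenvalues have modulus less than $1$.

Near this circle the *stored value* $X(m)$ is defined by $\mathsf G^k(m)\to\mu(X(m))$ as $k\to\infty$.

As an example, take $s_{ac}=1/M$ and $f=(1,\cos2\pi\theta,\sin2\pi\theta)$. Write $M^{-1}\sum_cm_c=(r,z)\in\mathbb R\times\mathbb R^2$, and let
$$u_a=\sqrt K\,(\tfrac12-r)+J_1\,z\cdot(\cos2\pi\theta,\sin2\pi\theta).\tag{2}$$
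External excitation of order $\sqrt K$ is balanced by recurrent inhibition. The unstructured input has the mean and variance that arise in a sparse network with $K$ inputs per neuron of strength $-1/\sqrt K$.

**Proposition 1.** *The network (2) satisfies Assumption A whenever $K>0$, $J_1>2\sqrt\pi$ and $M>\sqrt{K/\pi}$.*

### Frozen and fluctuating parts of the noise

Let $Z,Z'$ be centered jointly Gaussian variables with variances $\alpha_a(m),\alpha_a(m')$ and covariance $Q$. Define
$$\Pi_a^{m,m'}(\theta,Q)=\mathbb P\big(Z>-u_a(\theta,m),\ Z'>-u_a(\theta,m')\big),\qquad F_a^{m,m'}(Q)=\int_0^1\Pi_a^{m,m'}\,d\theta .$$
A superscript $x$ stands for $\mu(x)$. Let $q(x,x')$ be the solution, obtained by iteration from zero, of
$$q_a=F_a^{x,x'}(Q_a),\qquad Q_a=\sum_cs_{ac}q_c.\tag{3}$$
Write $\pi_a(\theta,x,x')=\Pi_a^{x,x'}(\theta,Q_a(x,x'))$. Let $\pi_a(\theta,x)$ be $\Phi(u_a/\sqrt{\alpha_a})$ evaluated at $\mu(x)$.

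To measure the influence of a neuron on the stored value, put
$$X_a=X\circ\mathsf G_M\circ\dots\circ\mathsf G_{a+1},\qquad \ell_a(x)=\nabla_{m_a}X_a(\mu(x)),\qquad\gamma_a(\theta,x)=\ell_a(x)\cdot f(\theta).$$
In particular, $X_0=X_M=X$. The two coefficients of the theory are
$$B(x,x')=\sum_a\int_0^1\gamma_a(\theta,x)\gamma_a(\theta,x')\big[\pi_a(\theta,x,x')-\pi_a(\theta,x)\pi_a(\theta,x')\big]d\theta,\tag{4}$$
$$2D(x)=\sum_a\int_0^1\gamma_a(\theta,x)^2\big[\pi_a(\theta,x)-\pi_a(\theta,x,x)\big]d\theta.\tag{5}$$
Both are smooth, and $B(x,x)>0$ and $D(x)>0$ for every $x$ (*Methods*).

### Motion of the stored value

For each $N$ fix a nonrandom configuration $\sigma^\circ$, with $m(\sigma^\circ)\to\mu(x^\circ)$. *Trial $i$* starts from $\sigma^\circ$ with neuron $i$ of group 1 flipped. Let $X^{(i)}(k)$ be its stored value after $k$ sweeps, lifted to $\mathbb R$. If a trial leaves the domain of $X$, this value may be defined arbitrarily.

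**Theorem 1.** *Under Assumption A there are functions $b_N\in C^1(\mathbb T)$, depending only on the weights, with the following properties.*

*(i) The functions $b_N$ converge in law in $C^1(\mathbb T)$ to the centered Gaussian field $b$ with covariance $B$.*

*(ii) Let $\bar x_N$ solve $\dot{\bar x}_N=b_N(\bar x_N)$ with $\bar x_N(0)=X(m(\sigma^\circ))$. On any fixed interval $0\le\tau\le\tau_0$ put*
$$Y_N^{(i)}(\tau)=N^{1/4}\big[X^{(i)}(\lfloor\tau\sqrt N\rfloor)-\bar x_N(\tau)\big].$$
*Then $\big(b_N,\ N^{-1}\sum_i\delta_{Y_N^{(i)}}\big)$ converges in law to $(b,\mathcal L_b)$, with the weak topology for measures on Skorokhod space. Here $\mathcal L_b$ is the law, given $b$, of the process $Y$ defined by*
$$\dot{\bar x}=b(\bar x),\qquad dY=b'(\bar x)\,Y\,d\tau+\sqrt{2D(\bar x)}\,d\mathcal W,\qquad \bar x(0)=x^\circ,\quad Y(0)=0,\tag{6}$$
*and $\mathcal W$ is a standard Brownian motion independent of $b$.*

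Thus, for a typical weight matrix, almost all of the $N$ deterministic trials follow one common path, and their deviations from it sample a diffusion. The memory is retained over $o(\sqrt N)$ sweeps. Since $b(x^\circ)\neq0$ almost surely, the error is of order one after order $\sqrt N$ sweeps.

### Collapse onto finitely many memories

If $b_N$ has a zero, then $\bar x_N(\tau)$ has a limit $\bar x_N(\infty)$. Otherwise $\bar x_N$ circulates around the ring.

**Theorem 2.** *Under Assumption A, the number of stable zeros of $b_N$ converges in law to the number of stable zeros of $b$. The latter has the finite mean*
$$\frac1{2\pi}\int_{\mathbb T}\sqrt{\partial_x\partial_{x'}\log B(x,x')\big|_{x'=x}}\;dx.$$
*Let $i$ be uniformly random, and let $k_N/\sqrt N\to\infty$ with $k_N\le N^{0.51}$. For every $\delta>0$,*
$$\mathbb P\big(b_N\text{ has a zero and }|X^{(i)}(k_N)-\bar x_N(\infty)|>\delta\big)\to0 .$$

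At a stable zero $x_*$, Eq. 6 describes an OU process. In the original units its diffusion coefficient is $D(x_*)/N$ and its decay time is $\sqrt N/|b'(x_*)|$.

## Discussion

#### Chaotic *vs.* intrinsic noise

Suppose that $J$ is redrawn before every step. The updated neurons are then conditionally independent, and the mean field map is unchanged. Taylor expansion of $X$ shows that the displacement in one sweep has conditional mean $O(1/N)$ and variance $(2D_{\rm int}+o(1))/N$, where $2D_{\rm int}=\sum_a\int\gamma_a^2\,\pi_a(\theta,x)(1-\pi_a(\theta,x))\,d\theta$. This network retains its memory over $o(N)$ sweeps. Equations 4 and 5 give the sum rule
$$2D_{\rm int}(x)=2D(x)+B(x,x).$$
The chaotic network therefore diffuses strictly less than its noisy counterpart. The missing variance is frozen into the drift, where it adds coherently from sweep to sweep. Variability across trials measures only $D$, and so overestimates the lifetime of the memory.

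#### Scope

The proof uses Gaussian weights and the cyclic schedule. It does not cover the sparse weights, Poisson updates and approximate line attractor of [1]. It does suggest that the offset of the relaxation point reported there for independently wired subnetworks is a sign of frozen drift. The exponent $0.51$ is not optimized, and we make no claim about later times.

## Methods

### Conventions

For $y,z\in\mathbb R^N$ put $\langle y,z\rangle=N^{-1}\sum_iy_iz_i$ and $|y|^2=\langle y,y\rangle$. Products of vectors are entrywise, and functions of $\theta$ are identified with their values at the $\theta_i$. For $M$-tuples of vectors put
$$|y|=\max_c|y_c|,\qquad \langle y,z\rangle_a=\sum_cs_{ac}\langle y_c,z_c\rangle .$$

An event has *overwhelming probability* if it fails with probability $O(N^{-k})$ for every $k$. We write $\Xi\prec\delta$, or $\Xi=O_\prec(\delta)$, if for every $\kappa>0$ we have $|\Xi|\le N^\kappa\delta$ with overwhelming probability, uniformly in the indices at hand. Other estimates on random quantities also hold with overwhelming probability unless stated otherwise. We fix
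$$L=M\lceil\log^2N\rceil,\quad \rho=N^{-0.245},\quad\beta=N^{0.01},\quad\varepsilon=\beta\rho^2=N^{-0.48},\quad\Delta\asymp N^{-1/3},$$
with $2\pi/\Delta$ a power of two.

Let $a=a(t)$ be the group updated in step $t$, and put $x_t=X_{a-1}(m^t)$. By the stable foliation theorem [19], Assumption A implies that $X$ is $C^2$ on a compact neighborhood $U$ of the circle, and that convergence to the circle is uniformly exponential. Also $X_a\circ\mathsf G_a=X_{a-1}$. Hence, if $m^s$ is near the circle and $|m^{t+1}-\mathsf G_a(m^t)|\le\delta$ for $t\ge s$, with $\delta$ small, then
$$|x_{t+1}-x_t|\le C\delta,\qquad|m^t-\mu(x_t)|\le Ce^{-(t-s)/C}|m^s-\mu(x_s)|+C\delta.\tag{7}$$

### Stability of the overlap equation

Write $q(x)=q(x,x)$, $Q_a(x)=Q_a(x,x)$ and $w_a(x)=\bar\mu_a(x)-q_a(x)$. A dot on $F$ denotes $d/dQ$.

**Lemma 1.** *The iteration of Eq. 3 from zero converges uniformly to a smooth limit. The functions $q_a(x)$ and $w_a(x)$ are positive. There is $\lambda_0<1$ such that, whenever $Q^2\le Q_a(x)Q_a(x')$,*
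$$|\dot F_a^{x,x'}(Q)|\sum_cs_{ac}\sqrt{w_c(x)w_c(x')}\le\lambda_0\sqrt{w_a(x)w_a(x')}.\tag{8}$$

*Proof.* The Hermite expansion of the step function gives
$$F_a^{x,x'}(Q)=\sum_{k\ge0}Q^k\int c_{a,k}(\theta,x)\,c_{a,k}(\theta,x')\,d\theta .$$
For $x=x'$ this is positive, increasing and strictly convex on $[0,\alpha_a]$. Let $\mathsf F$ be the map of $q$ in Eq. 3 in this case. Then $\mathsf F(\bar\mu)=\bar\mu$. Two Gaussians with correlation $1-\delta$ fall on opposite sides of a bounded threshold with probability of order $\sqrt\delta$. So $\mathsf F((1-\delta)\bar\mu)\le(1-\delta)\bar\mu$ for a small fixed $\delta$, and the iterates increase to a fixed point $q(x)\le(1-\delta)\bar\mu$. Strict convexity between $q$ and $\bar\mu$ gives Eq. 8 for $x=x'$, uniformly in $x$ by compactness.

Cauchy–Schwarz, applied to the series and to the sum over $c$, gives Eq. 8 in general. It also shows that the map in Eq. 3 preserves the box $|q_c|\le\sqrt{q_c(x)q_c(x')}$. On this box the map is a uniform contraction in a weighted maximum norm. Its fixed point is therefore continuous, and smooth by the implicit function theorem. ∎

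Since $0<Q_a(x)<\alpha_a$, the brackets in Eqs. 4 and 5 are positive at $x=x'$. Moreover, some $\ell_a(x)$ is nonzero. Otherwise differentiating $X_{a-1}=X_a\circ\mathsf G_a$ would show that $\nabla X_a(\mu(x))$ is independent of $a$, and hence zero, contrary to $X(\mu(x))=x$. This proves that $B(x,x)>0$ and $D(x)>0$.

### Exploring the weights

A *direction* of group $c$ is a unit vector $e\in\mathbb R^N$, and its *images* are the vectors $J_{ac}e$. In an *exploration*, directions are created and images are revealed in a nonrandom order. Each direction is orthogonal to the earlier ones of its group. It may depend on the images already revealed and on randomness independent of $J$. To explore a vector means to create its Gram–Schmidt direction and reveal the images. If the residual vanishes, any admissible direction is used.

By Gaussian conditioning, a newly revealed image is $\mathcal N(0,s_{ac}I)$ given the past. The normalized images therefore form an array of independent standard Gaussians. Let $V=V_1\times\dots\times V_M$ be the span of the directions. We use several explorations of the same $J$, since a statement about $J$ may be proved in any of them.

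Define
$$v_a(m,y)=\alpha_a(m)-\langle y,y\rangle_a,\qquad T_a(m,y)=\Phi\Big(\frac{(Jy)_a+u_a(\cdot,m)}{\sqrt{v_a(m,y)}}\Big),$$
$$\eta_a(m,y)=\langle f,T_a(m,y)\rangle-G_a(m).$$
For $v_a=0$, we read $T_a$ as $\Theta$ of the numerator. The map $T$ is a form of the mean field map of Mézard and Sakellariou [17]. Its derivative is
$$D_yT_a\,r=\varphi_a\,(Jr)_a+\psi_a\,\langle y,r\rangle_a,\tag{9}$$
where $\varphi_a$ and $\psi_a$ have bounded entries when $v_a$ is bounded below.

**Lemma 2.** *Let $V$ have dimension $n\prec N^{0.51}$, put $\rho_V=\sqrt{n/N}$, and fix $c_0>0$. The following hold uniformly for $m,m'\in U$ and bounded $y,y',r\in V$ with $|r|=1$. In (a)–(c), assume $v_a(m,y)\ge c_0$ and $v_a(m',y')\in\{0\}\cup[c_0,\infty)$. Derivatives in $y$ are taken along $V$.*

*(a) $\eta_a(m',y')\prec\rho_V$. At $(m,y)$, the first and second derivatives of $\eta_a$ are $\prec\rho_V$, and the third are $\prec\beta\rho_V$.*

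*(b) $\langle T_a(m',y'),T_a(m,y)\rangle=F_a^{m',m}(\langle y',y\rangle_a)+O_\prec(\rho_V)$. This also holds after one differentiation in $y$, and with a smooth weight in $\theta$ inserted on both sides.*

*(c) If $\langle y,y\rangle_a\ge c_0$, then*
$$|D_yT_a\,r|\le\big[\dot F_a^{m,m}(\langle y,y\rangle_a)\,\langle r,r\rangle_a\big]^{1/2}+C|\langle y,r\rangle_a|+o(1).$$

*(d) $|Jr|\le C$, $\ |(Jr)^2|^2\le C+O_\prec(n^2/N)$, and $\|Jr\|_\infty\prec\sqrt n$.*

*(e) If $\langle y,y\rangle_a\ge c_0$ and $1/N\le\delta\le C$, the fraction of indices with $|(Jy)_{a,i}+u_a(\theta_i,m)|\le\delta$ lies between $\delta/C'-O_\prec(\rho_V^2)$ and $C'\delta+O_\prec(\rho_V^2)$.*

*Proof.* Fix $m,m'$ and the coordinates of $y,y',r$ in the basis of directions. The expressions are then averages over $i$ of independent terms bounded by $C(1+|g_i|)^k$, with $g_i$ standard Gaussian and $k\le4$. For multilinear forms we use polarization. Such a sum deviates from its mean by more than $C(\sqrt{Nz}+z+z^{k/2})$ with probability at most $2e^{-z}$ [20].

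Take a net of mesh $N^{-C}$ in the $O(n)$ parameters, and $z=n\log^2N$. The smooth expressions have polynomially bounded Lipschitz constants, so their uniform deviation is $\prec\rho_V+n^{k/2}/N$. Bernstein's inequality on the same net, applied to piecewise linear approximations of the indicator, gives (e). When $v_a=0$, replace $\Theta$ by a ramp of width $1/N$. By (e) this changes $T_a$ by $O_\prec(\rho_V)$ in norm.

It remains to compute the means. We have $\mathbb E\,T_a(m,y)=\Phi(u_a/\sqrt{\alpha_a})$ for every fixed coordinate vector. So $\eta_a$ and its derivatives have mean $O(1/N)$, the error of a Riemann sum. The mean of the product in (b) is $\Pi_a$, and this identity can be differentiated. For (c), use Eq. 9 and split $(Jr)_{a,i}$ into a multiple of $(Jy)_{a,i}$ and an independent part. The average of $\mathbb E\varphi_{a,i}^2$ is $\dot F_a+O(1/N)$, by Gaussian integration by parts. The last bound in (d) is the norm of a row of the Gaussian array. ∎

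Given $x$ and $y^\circ\in V$, define
$$\|z\|_a=\max\Big\{\frac{|z|}{\sqrt{w_a(x)}},\ \frac{\Lambda\,|\langle y_a^\circ,z\rangle|}{w_a(x)}\Big\},\qquad\|r\|=\max_a\|r_a\|_a .$$
Orthogonal projection onto a space that contains $y_a^\circ$, or is orthogonal to it, does not increase $\|\cdot\|_a$.

**Lemma 3.** *There are $\Lambda$, $\delta_0>0$ and $\lambda<1$ with the following property. Let $y^\circ,y\in V$, and suppose that*
$$\big||y_c^\circ|^2-q_c(x)\big|,\quad|T_c(\mu(x),y^\circ)-y_c^\circ|,\quad|y-y^\circ|,\quad|m-\mu(x)|$$
*are all at most $\delta_0$. Then $\|D_yT_a(m,y)\,r\|_a\le\lambda\|r\|$ for all $r\in V$.*

*Proof.* Let $\|r\|=1$. Equation 8, with Lemma 2(c) and the differentiated form of Lemma 2(b), gives
$$|D_yT_a\,r|\le\sqrt{\lambda_0w_a}+C/\Lambda+O(\delta_0)+o(1),$$
$$|\langle y_a^\circ,D_yT_a\,r\rangle|\le\lambda_0w_a/\Lambda+O(\delta_0)+o(1).$$
Choose $\Lambda$ large, and then $\delta_0$ small. ∎

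When the groups are updated in turn, the lemma gives contraction by $\lambda$ in each sweep. A recursion of this kind forgets its initial condition in $L/4$ steps, up to an error smaller than every power of $N$.

### Construction of the drift

At each point $x$ of the grid $\Delta\mathbb Z$, iterate
$$y^0(x)=0,\qquad y^{k+1}(x)=T(\mu(x),y^k(x)),$$
and put $p(x)=y^L(x)$. Interpolate $p$ linearly between grid points. If the iteration is undefined, set $p=0$. The vector $p(x)$ will be the profile of individual firing probabilities while $x$ is stored.

Let $S$ be the space obtained by exploring all these iterates, the constant vectors, and $\sigma^\circ$. Then $\rho_S\prec\Delta$.

**Lemma 4.** *At grid points, $|y^k(x)-p(x)|\le C\lambda^k$ for $k\le L$. The first and second differences of $p$ on the grid are at most $C\Delta$ and $C\Delta^2$. For all $x,x'$,*
$$|T(\mu(x),p(x))-p(x)|\le C\Delta^2,\qquad\langle p_c(x),p_c(x')\rangle=q_c(x,x')+o(1).$$

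*Proof.* Let $q^{(k)}$ be the iterates of Eq. 3. For fixed $k,l$, Lemma 2(b) gives by induction
$$\langle y_c^k(x),y_c^l(x')\rangle=q_c^{(\min(k,l))}(x,x')+o(1).$$
For a large fixed $k_0$, the increment $|y^{k_0+1}-y^{k_0}|$ is thus much smaller than $\delta_0$. Lemma 3 with $y^\circ=y^{k_0}$ keeps all later iterates nearby and gives geometric convergence. The overlap formula follows.

At neighboring grid points the first $k_0$ iterates differ by $O(\Delta)$, and contraction preserves this bound. By Taylor's formula and Lemma 2(d), a second difference $r$ of $p$ satisfies $r=D_yT\,r+O(\Delta^2)$. Hence $r=O(\Delta^2)$. The same expansion bounds the interpolation error. ∎

Define
$$b_N^0(x)=\sqrt N\sum_a\ell_a(x)\cdot\eta_a(\mu(x),p(x)).$$
Exploring only the iterates at three consecutive grid points uses $O(L)$ directions. On that space, $\eta$ and its first two derivatives are $\prec N^{-1/2}$. In particular,
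$$\eta_a(\mu(x),p(x))\prec N^{-1/2},\tag{10}$$
and the first and second grid differences of $b^0_N$ are $\prec\Delta$ and $\prec\Delta^2$. Let $b_N$ be the polygonal interpolation of the grid values of $b_N^0$, averaged over a centered window of length $\Delta$. Then $b_N\in C^1$ and
$$\|b_N\|_\infty+\|b_N'\|_\infty+\|b_N''\|_\infty\prec1,\qquad\|b_N-b_N^0\|_\infty\prec\Delta^2.\tag{11}$$

### Proof: the drift is asymptotically Gaussian

We prove Theorem 1(i) by replacing $p(x)$ with a vector whose coordinates are nonrandom. As in [18], we perturb the iteration to avoid singular Gram matrices.

Take an equally spaced subgrid of spacing $h\asymp N^{-\kappa}$, with $\kappa$ small and chosen below. On this subgrid put $\tilde y^0=0$ and
$$\tilde y^{k+1}(x)=T(\mu(x),\tilde y^k(x))+N^{-1/20}\zeta^{k,x},\qquad k<k_1=\lfloor c_1\log N\rfloor .$$
The $\zeta^{k,x}$ are independent standard Gaussian vectors. Explore these iterates first, and then the unperturbed iterates on the subgrid. The total dimension is $\prec N^\kappa$. Lemma 3 gives $|\tilde y^k-y^k|\le CN^{-1/20}$.

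Consider the Gram matrix of the vectors $\tilde y_c^k(x)$, $k\ge1$. By Lemma 2(b), its entries obey the recursion in Eq. 3, with $N^{-1/10}$ added on the diagonal and errors $\prec\rho_V$. To bound the cross terms, condition on the $\zeta$'s and use them as weights in the proof of Lemma 2(a). This gives
$$\langle\zeta,T_a\rangle=\langle\zeta,\Phi(u_a/\sqrt{\alpha_a})\rangle+O_\prec(\rho_V)\prec\rho_V .$$
For small $\kappa$, the least eigenvalue of the Gram matrix is therefore at least $N^{-1/10}/2$.

Errors grow by at most a constant factor per iteration. For small $c_1$, the entries are thus within $O_\prec(N^{1/20}\rho_V)$ of the nonrandom solution of the recursion. The Cholesky factor $\mathsf C$ of a positive definite matrix $\Gamma$ satisfies
$$\|d\mathsf C\|_{\rm F}\le\|\mathsf C\|_{\rm op}\|\Gamma^{-1}\|_{\rm op}\|d\Gamma\|_{\rm F}.$$
Its rows are the Gram–Schmidt coordinates. These coordinates are consequently nonrandom up to an error $\prec N^{-0.35+2\kappa}$.

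We obtain vectors $\hat p(x)$ with nonrandom coordinates such that $|\hat p(x)-p(x)|\le N^{-c_2}$. Here $c_2\in(0,1/25]$ does not depend on $\kappa\le1/75$. Choose $\kappa=c_2/3$. Let $\hat b$ be defined as $b_N^0$, with $\hat p$ in place of $p$. By Lemma 2(a) and Eq. 11, on the subgrid
$$b_N-\hat b\prec N^{\kappa/2-c_2}\asymp h^{5/2}.$$

Up to $O(N^{-1/2})$, the process $\hat b$ is $N^{-1/2}$ times a sum of independent, centered, bounded terms indexed by $(a,i)$. By Lemma 4 its covariance tends to $B$. The Lindeberg theorem gives convergence of the finite dimensional distributions.

The first and second subgrid differences of $\hat p$ are $O(h)$ and $O(h^2)$. By independence, those of $\hat b$ are $O(h)$ and $O(h^2)$ in $L^2(\mathbb P)$. Its difference quotient is therefore bounded and Lipschitz in $L^2(\mathbb P)$. The polygonal interpolation of this quotient is tight in $C(\mathbb T)$ by Kolmogorov's criterion. By Eq. 11 it differs uniformly from $b_N'$ by $o(1)$. Hence $b_N$ is tight in $C^1$. ∎

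### An exact stochastic representation of the dynamics

Choose two flipped neurons independently and uniformly. After exploring $S$, run the two trials together, performing each step in the first trial and then in the second. Whenever a state $\sigma_c$ is produced, including an initial state, write
$$\sigma_c=y_c+\nu_ce_c .$$
Here $y_c$ is its projection onto all earlier directions of group $c$, and $e_c$ is a new direction. When a trial updates group $a$, reveal each $J_{ac}$ on all directions up to and including that trial's current $e_c$.

The images $J_{ac}e_c$ are new at this point, because every group has been replaced since the previous update of $a$. For the trial under consideration, let $\mathcal F_t$ be the information available just before these images are revealed in step $t$. Since $|\sigma_c|^2=\bar m_c$, their contribution to the input has variance $\sum_cs_{ac}\nu_c^2=v_a(m^t,y^t)$.

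Thus, given $\mathcal F_t$, the entries of $\sigma_a^{t+1}$ are independent Bernoulli variables with means $T_a(m^t,y^t)$. Put $\xi^t=\sigma_a^{t+1}-T_a(m^t,y^t)$. Then
$$m_a^{t+1}=G_a(m^t)+\eta_a(m^t,y^t)+\langle f,\xi^t\rangle,\qquad y_a^{t+1}=P_t\big(T_a(m^t,y^t)+\xi^t\big),\tag{12}$$
where $P_t$ is an $\mathcal F_t$-measurable projection whose range contains $S_a$.

Over $N^{0.51}$ sweeps we have $\rho_V\prec\rho$. We use Hoeffding's inequality, and Talagrand's theorem that a convex $1$-Lipschitz function of independent bounded variables has sub-Gaussian fluctuations of order one [21]. For $\mathcal F_t$-measurable $z$ they give
$$\langle z,\xi^t\rangle\prec|z|N^{-1/2},\qquad P_t\xi^t\prec\rho,\qquad P_S\xi^t\prec\Delta.\tag{13}$$

Since $\sigma^\circ\in S$, flipping neuron $i$ gives initially $\nu_1^2=(1-P_{ii})/N$, where $P$ is a projection of rank $\prec N^{1/3}$. With probability $1-o(1)$, both trials therefore start with $\nu_1^2\ge1/(2N)$. This event is known before the first step, and we work on it from now on.

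**Lemma 5.** *In each trial, $x_t-x_0\prec N^{-1/2}$ for $t\le6L$. For $2L\le t\le MN^{0.51}$, the $\nu_c$ are bounded below, and*
$$y^t-p(x_t)\prec\rho,\qquad|\eta_a(m^t,y^t)|+|m^t-\mu(x_t)|+|x_{t+1}-x_t|\prec\rho^2 .$$

*Proof.* In a separate exploration, explore only the states of the first $6L$ steps. Lemma 2(a) with $v_a=0$ shows that Eq. 7 applies with $\delta\prec N^{-1/2}$. This proves the first assertion, and gives $m^t=\mu(x^\circ)+o(1)$ during this period.

*Growth of the flip.* Return to the main exploration. For $t\le L$ its dimension is $\prec N^{1/3}$. Let $v^t=v_a(m^t,y^t)$, and suppose that $v^t\ge1/(CN)$, as holds initially. By Lemma 2(e),
$$\sum_iT_{a,i}(1-T_{a,i})\ge N\sqrt{v^t}/C .$$
This is at least of order $\sqrt N$, and so much larger than the rank of $P_t$. The new value of $N\nu_a^2$ has conditional mean at least $\sum_iT_{a,i}(1-T_{a,i})(1-(P_t)_{ii})$. Distance to a subspace is convex, so Talagrand's theorem gives $\nu_a^2\ge\sqrt{v^t}/C$. Hence $v^{t+1}\ge\sqrt{v^t}/C$. After $O(\log\log N)$ steps, all $\nu_c$ are bounded below, and they remain so up to step $L$.

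*Approach to the profile.* Put $p=p(x^\circ)$. In the remaining steps up to $L$, Eq. 12 and Lemma 2(b) give
$$|y_a^{t+1}|^2\le F_a^{x^\circ,x^\circ}(\langle y^t,y^t\rangle_a)+o(1),\qquad\langle y_a^{t+1},p_a\rangle=F_a^{x^\circ,x^\circ}(\langle y^t,p\rangle_a)+o(1).$$
Throughout these steps, $\langle y_c,p_c\rangle=\langle\sigma_c,p_c\rangle\ge0$, and $|y_c|^2\le q_c+(1-\delta)w_c$ for a fixed $\delta>0$. The cyclic iterates of the monotone map $\mathsf F$ converge to $q$ from $0$. By strict convexity they also converge to $q$ from $q+(1-\delta)w$. At step $L$ we therefore have $|y_c|^2\le q_c+o(1)$ and $\langle y_c,p_c\rangle\ge q_c-o(1)$. Thus $|y^L-p|=o(1)$.

*Persistence.* While $y^t$ is near $p(x_t)$, Lemma 2(a) and Eq. 13 let us apply Eq. 7 with $\delta\prec\rho$. Lemma 3, with $y^\circ=p(x_t)$, then contracts $y^t-p(x_t)$ by $\lambda$ per sweep, up to an additive error $\prec\rho$. This error includes the change of the profile and of the norm. By induction, $y^t$ stays near $p(x_t)$, and their distance is $\prec\rho$ for $t\ge3L/2$.

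Equation 10 and the derivative bound in Lemma 2(a) now give $\eta_a(m^t,y^t)\prec\rho^2$. A second use of Eq. 7 completes the proof. ∎

### Displacement over long times

Lemma 5 bounds $\eta$ by roughly the size of the drift. The next result identifies its time average much more precisely.

**Proposition 2.** *In each trial, uniformly for $0\le k\le k'\le N^{0.51}$,*
$$x_{Mk'}-x_{Mk}=\frac1{\sqrt N}\sum_{l=k}^{k'-1}b_N(x_{Ml})+\sum_{t=Mk}^{Mk'-1}\langle\gamma_{a(t)}(\cdot,x_t),\xi^t\rangle+O_\prec\big(N^{-1/2}+(k'-k)N^{-4/5}\big).\tag{14}$$

*Proof.* The first $6L$ steps contribute $O_\prec(N^{-1/2})$ to each term. Fix $t\ge6L$, and put $a=a(t)$, $s=t-L$ and $s'=s+M$. Let $x$ be the point of $(2\pi/N)\mathbb Z$ nearest to $x_s$. By a union bound, estimates proved for each fixed point of this grid apply to $x$. Write
$$\mu=\mu(x),\qquad p=p(x),\qquad A_c=D_yT_c(\mu,p),\qquad r^j=y^j-p .$$
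For $t-4L\le j\le t$, Lemma 5 gives $r^j\prec\rho$ and $m^j-\mu\prec\varepsilon$.

Expand $X_a$ and $\eta_a$ in Eq. 12. Lemma 2(a) on $S$ gives $D_m\eta_a(\mu,p)\prec\Delta$. Using the same lemma on $V$ for the higher derivatives, we find
$$x_{t+1}-x_t=\langle\gamma_a(\cdot,x_t),\xi^t\rangle+\ell_a(x)\cdot\eta_a(\mu,p)+H(r^t)+H_2(r^t)+O_\prec(\varepsilon\Delta),\tag{15}$$
where
$$H(r)=\langle\gamma_a(\cdot,x),A_ar\rangle,\qquad H_2(r)=\tfrac12\langle\gamma_a(\cdot,x),D_y^2T_a(\mu,p)[r,r]\rangle .$$
These forms are derivatives of $\ell_a\cdot\eta_a$. They have norm $\prec\rho$ on $V$, and $H$ has norm $\prec\Delta$ on $S$.

Over sweep $l$, the second term of Eq. 15 sums to $N^{-1/2}b_N(x_{Ml})+O_\prec(\varepsilon\Delta)$. Since $\varepsilon\Delta\prec N^{-4/5}$, it remains to control the sum of $H(r^t)+H_2(r^t)$.

*Step 1: recent directions have small coefficients.* Let $W$ be the span of all directions created before step $s$, including $S$. Call the $O(L)$ directions created in steps $s,\dots,t$ *recent*. We claim that
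$$r^j-P_Wr^j\prec\varepsilon\qquad(s\le j\le t).\tag{16}$$

Use primes for either one of the trials, with its own $x'$, $p'$ and $r'$. A recent direction satisfies $\nu'_ce=\sigma'_c-p'_c-r'_c$ for some state $\sigma_c'$. Its coefficient in $r_c^j$ vanishes unless $\sigma'_c$ was produced before $\sigma_c^j$. Since $\langle r_c',r_c^j\rangle\prec\rho^2$, it suffices to bound
$$C_c(j)=\langle\sigma_c'^{\,j-l}-p_c',\,r_c^j\rangle .$$
Here $l\in[0,2L]$ is a multiple of $M$. The value $l=0$ occurs only when the primed trial is the first and the unprimed trial is the second.

If $c=a(j)$, the vector $\sigma_c'^{\,j-l+1}$ is $\mathcal F_j$-measurable and lies in the range of $P_j$. Equations 12 and 13 and Lemma 2(d) give
$$C_c(j+1)=\langle\sigma_c'^{\,j-l+1}-p_c',\,A_cr^j\rangle+O_\prec(\varepsilon).$$
Apply the differentiated form of Lemma 2(b) with $y'=\sigma'^{\,j-l}$ and with $y'=p'$, and subtract. Since $p\in S$, we have $\langle\sigma'^{\,j-l},p\rangle_c=\langle p',p\rangle_c+O_\prec(\rho)$. Therefore
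$$C_c(j+1)=\dot F_c^{x',x}(\langle p',p\rangle_c)\sum_{c'}s_{cc'}C_{c'}(j)+O_\prec(\varepsilon).$$
This is a contraction by Eq. 8 and Lemma 4. Starting it at $j=s-L$ proves Eq. 16.

*Step 2: linear response.* A recent direction $e$ is orthogonal to $p$, so $A_ce=\varphi_c\,(Je)_c$. Its images are revealed after $W$ is known. Gaussian concentration gives $P_WA_ce\prec\rho$ and $H(e)\prec N^{-1/2}$. Projecting Eq. 12 onto $W$ therefore gives, for $c=a(j)$,
$$P_Wr_c^{j+1}=P_W\big(A_cP_Wr^j+\xi^j+z^j+R^j\big)+O_\prec(\Delta^2),\tag{17}$$
where
$$z^j=D_mT_c(\mu,p)(m^j-\mu),\qquad R^j=T_c(\mu,p+r^j)-T_c(\mu,p)-A_cr^j .$$
Both vectors are $\prec\varepsilon$. All images on $W$ are known before step $s'$. Solving Eq. 17 from that step, with Lemma 3, yields
$$H(r^t)=\sum_{j=s'}^{t-1}\langle h^j,\xi^j+z^j+R^j\rangle+O_\prec(\rho\Delta^2).\tag{18}$$
The vectors $h^j$ depend on $t$ and are $\mathcal F_{s'}$-measurable, with $h^j\prec\rho\lambda^{(t-j)/M}$. We may discard all $j<t-L/2$.

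For each fixed lag $t-j$, the terms $\langle h^j,\xi^j\rangle$ are martingale differences. Their total over any $n_0$ consecutive values of $t$ is thus $\prec\rho\sqrt{n_0/N}$.

*Step 3: the response is almost triangular.* Write $W=S\oplus W'$ as an orthogonal sum. Define $A_c^\flat$ on $W'$ by its matrix in the basis of directions. Its $(e,e')$ entry is $\langle e,A_ce'\rangle$ if $(Je')_c$ was revealed before $e$ was created, and zero otherwise. For fixed $x$, row $e$ is known as soon as $e$ is created. We claim that
$$\|P_WA_cP_{W'}-A_c^\flat\|_{\rm op}\prec\rho.\tag{19}$$

Test the difference against two nonrandom unit coordinate vectors $(\omega_e)$ and $(\omega'_{e'})$. The result is
$$\sum_{e'}\omega'_{e'}\Big\langle\sum_{e}\omega_e\,e,\ \varphi_c\,(Je')_c\Big\rangle,$$
where the inner sum runs over directions created before $(Je')_c$ was revealed. In the order of revelation, this is a martingale with conditionally Gaussian increments and total conditional variance at most $C/N$. A $1/4$-net of the two unit spheres proves Eq. 19. In particular, $A^\flat$ is also a contraction in the norm of Lemma 3.

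*Step 4: the terms $z^j$.* Each $z^j$ is a combination, with coefficients $\prec\varepsilon$, of the bounded columns $z$ of $D_mT_c(\mu,p)$. For fixed $x$ these columns are known once $S$ is explored. The number $\langle h^j,z\rangle$ is obtained by propagating $P_Wz$ with the operators $P_WA$ and then applying $H$.

Replace these operators by $P_WAP_S+A^\flat P_{W'}$. By Eq. 19 the result changes by $O_\prec(\rho^2)$. In the new propagated vector, the coefficient of each direction $e$ of $W'$ is known when $e$ is created. The contribution of $W'$ to $H$ is therefore a martingale with Gaussian increments, and is $\prec N^{-1/2}$. The contribution of $S$ is $\prec\Delta$. Hence $\langle h^j,z^j\rangle\prec\varepsilon\Delta$.

*Step 5: reduction of the nonlinear terms.* Define $\tilde r^j\in W'$ by $\tilde r^{s'}=0$ and
$$\tilde r_c^{j+1}=A_c^\flat\tilde r^j+P_{W'}\xi^j\qquad(c=a(j)),$$
leaving the other groups unchanged. Comparison with Eq. 17, using Eqs. 13, 16 and 19, gives $r^j-\tilde r^j\prec\Delta$ for $j\ge s+L/4$.

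Each entry of $J\tilde r^j$ is a linear form in the $\xi$'s, with $\mathcal F_{s'}$-measurable coefficient vectors of norm $\prec N^{0.255}$. It is therefore $\prec\rho$. By Lemma 2(d),
$$\|Jr^j\|_\infty\prec\omega:=N^{0.255}\Delta\qquad(j\ge s+L/4).\tag{20}$$

The bilinear map $D_y^2T_c$ has norm $\prec\beta$ on $V$. Taylor's formula now gives
$$R^j=\tfrac12D_y^2T_c[\tilde r^j,\tilde r^j]+O_\prec(\varepsilon\omega+\beta\rho\Delta).$$
Also $H_2(r^t)=H_2(\tilde r^t)+O_\prec(\rho^2\Delta)$. Both $\rho\varepsilon\omega$ and $\beta\rho^2\Delta$ are $O(N^{-4/5})$. Up to this error, the remaining terms of Eqs. 15 and 18 equal
$$Z_t=H_2(\tilde r^t)+\tfrac12\sum_{t-L/2\le j<t}\langle h^j,D_y^2T_{a(j)}[\tilde r^j,\tilde r^j]\rangle .$$
This is a sum of $\mathcal F_{s'}$-measurable quadratic forms of norm $\prec\beta\rho$, so $Z_t\prec\rho\varepsilon$.

*Step 6: the conditional mean of $Z_t$.* We set all coefficients to zero on the negligible $\mathcal F_{s'}$-measurable event where their norm bounds fail. The variables are then bounded by a power of $N$, so $\prec$ bounds pass to conditional expectations.

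Write $\tilde r^j=\sum_{l<j}\mathsf K_{jl}\xi^l$. The norms of the operators $\mathsf K_{jl}$ decay geometrically in $j-l$. Given $\mathcal F_{s'}$, the coordinates of $\tilde r^j$ have mean zero and covariance
$$\frac1N\sum_l\langle\mathsf K_{jl}^*e,\ \Sigma^l\,\mathsf K_{jl}^*e'\rangle,\qquad\Sigma^l_i=\mathbb E\big[(\xi_i^l)^2\mid\mathcal F_{s'}\big].$$
Replace $\Sigma^l$ by $T_{a(l)}(1-T_{a(l)})$ evaluated at $(\mu,p)$, and call the resulting matrix $\Gamma$. Terms with $l<s+L/4$ are negligible. For the others, Eq. 20 shows that each entry of $\Sigma^l$ changes by $O_\prec(\omega)$. The covariance thus changes by $O_\prec(\omega\rho^2)$ in trace norm, and the conditional mean of $Z_t$ changes by $O_\prec(\rho\varepsilon\omega)$.

We have $\|\Gamma\|_{\rm op}\prec1/N$. By triangularity, for fixed $x$ the entry $\Gamma_{ee'}$ is known once both $e$ and $e'$ have been created.

For $r\in W'$, the identity $\Phi''(z)=-z\Phi'(z)$ gives
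$$D_y^2T_c(\mu,p)[r,r]=\chi\,\big((Jr)_c^2-\langle r,r\rangle_c\big),$$
where the vector $\chi$ has bounded entries and is known once $S$ is explored. Averaging the bracket with covariance $\Gamma$ gives, in entry $i$,
$$d_i=g_i^{\mathsf T}\Gamma g_i-\operatorname{tr}\Gamma .$$
Here $g_i=(g_{e,i})_e$ is row $i$ of the normalized images in group $c$, and the factors $\sqrt{s_{cc'}}$ have been absorbed into $\Gamma$. Order the directions by the times at which these images are revealed. Then
$$d_i=\sum_e\Big[2g_{e,i}\sum_{e'<e}\Gamma_{ee'}g_{e',i}+\Gamma_{ee}(g_{e,i}^2-1)\Big].$$
This is a martingale whose increments are conditionally independent across $i$.

Triangular truncation increases the operator norm of an $n\times n$ matrix by at most a factor $C\log n$ [22]. Consequently
$$\sum_e\Big(\sum_{e'<e}\Gamma_{ee'}g_{e',i}\Big)^2+\sum_e\Gamma_{ee}^2\prec\rho^2/N .$$
The exponential martingale bounds for Gaussian and chi-square increments give
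$$d_i\prec\rho N^{-1/2},\qquad\langle\gamma_a\chi,d\rangle\prec\rho N^{-1}.$$
The first bound controls the terms containing $h^j$, which contribute $O_\prec(\rho^2N^{-1/2})$. The second controls $H_2$. Altogether, $\mathbb E[Z_t\mid\mathcal F_{s'}]\prec N^{-4/5}$.

Finally, the variables $Z_t-\mathbb E[Z_t\mid\mathcal F_{s'}]$ are martingale differences along each residue class of $t$ modulo $L$. Their sum over $n_0$ steps is $\prec\rho\varepsilon\sqrt{n_0}\le N^{-1/2}+n_0N^{-0.95}$. The same bound covers the martingale of Step 2. This proves Eq. 14. ∎

### Proof: the diffusion limit

We prove Theorem 1(ii). Let $\mathcal M_N(\tau)$ be $N^{1/4}$ times the martingale in Eq. 14, summed over the first $\lfloor\tau\sqrt N\rfloor$ sweeps. Its increments are conditionally sub-Gaussian on the scale $N^{-1/4}$. Before rescaling, the conditional variance in step $t$ is $N^{-1}\langle\gamma_a^2,T_a(1-T_a)\rangle$. By Lemmas 2(b), 4 and 5, after step $2L$ these variances sum over a sweep to $(2D(x_t)+o(1))/N$.

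The error in Eq. 14 is $\prec N^{-3/10}$ over $\tau_0\sqrt N$ sweeps. Hence
$$Y_N(\tau)=\int_0^\tau N^{1/4}\big[b_N(\bar x_N+N^{-1/4}Y_N)-b_N(\bar x_N)\big]d\tau'+\mathcal M_N(\tau)+o(1).$$
Since $b_N$ is tight in $C^1$, Gronwall's inequality bounds $\sup|Y_N|$ in probability. The integrand is therefore $b_N'(\bar x_N)Y_N+o(1)$, and the predictable quadratic variation of $\mathcal M_N$ is $\int_0^\tau2D(\bar x_N)\,d\tau'+o(1)$, both in probability.

The martingales of the two trials share a filtration and never jump at the same update, so their cross variation is zero. The functions $b_N$ and $\bar x_N$ are known before the first step. Apply the martingale functional central limit theorem [23] conditionally on this initial information. The pair is asymptotically a pair of independent Gaussian martingales with the variance just computed. Thus $(b_N,Y_N^{(i)},Y_N^{(i')})$ converges in law to $(b,Y,Y')$, where $Y$ and $Y'$ are conditionally independent with law $\mathcal L_b$.

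For a bounded continuous functional $\Psi$, the map $b\mapsto\mathcal L_b(\Psi)$ is continuous on $C^1$. Expanding the square and using the joint convergence gives
$$\mathbb E\Big[\Big(\frac1N\sum_i\Psi(Y_N^{(i)})-\mathcal L_{b_N}(\Psi)\Big)^2\Big]\to0 .$$
This proves the convergence of the empirical law. ∎

### Proof: collapse of the ring

We prove Theorem 2. The field $b$ is smooth and has positive variance. By Bulinskaya's lemma its zeros are almost surely simple, and the Kac–Rice formula gives their mean number [24]. On a circle, stable and unstable simple zeros alternate, which gives the stated mean. Simple zeros persist under $C^1$ convergence, so the counts converge in law.

Use a Skorokhod representation in which $b_N\to b$ in $C^1$. If $b$ has no zero, then neither does $b_N$ for large $N$. Otherwise, since $b(x^\circ)\ne0$ almost surely, $\bar x(\tau)$ tends to a zero $x_*$ with $b'(x_*)<0$, and $\bar x_N(\infty)\to x_*$.

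By Theorem 1, the stored value enters any small interval around $x_*$ within $O(\sqrt N)$ sweeps. By Eq. 14, in every later window of $\lfloor\sqrt N\rfloor$ sweeps it follows the flow of $b$ with error $o(1)$, uniformly up to sweep $N^{0.51}$. The flow preserves the interval, and its time-one map sends the interval into its interior. The stored value therefore remains within $o(1)$ of that interval. ∎

### Proof: the balanced ring is a continuous attractor

We prove Proposition 1. Take all groups equal, with $r=1/2$, and put $A=\sqrt2J_1|z|$. The fixed point equation for $r$ holds by symmetry. The equation for $z$ is
$$\frac A{\sqrt2J_1}=R(A):=\int_0^1\cos(2\pi\theta)\,\Phi(A\cos2\pi\theta)\,d\theta .$$
The function $R$ is bounded, increasing and strictly concave on $(0,\infty)$, with $R(0)=0$ and $R'(0)=1/(2\sqrt{2\pi})$. There is thus a unique positive solution when $J_1>2\sqrt\pi$. Rotating $z$ gives the circle of fixed points.

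In the coordinates $(r,|z|,\arg z)$, the derivative of the updated activity with respect to the group average is triangular. Its eigenvalues are
$$\lambda_1=-\sqrt{2K}\int_0^1\Phi'(A\cos2\pi\theta)\,d\theta\in[-\sqrt{K/\pi},0),\qquad\lambda_2=\frac{AR'(A)}{R(A)}\in(0,1),\qquad\lambda_3=1 .$$
The eigenvalues of a sweep are $\zeta^M$, where $\zeta$ runs over the roots of
$$\zeta^M=\frac{\lambda_j}M(1+\zeta+\dots+\zeta^{M-1}).$$

For $j=2$, the triangle inequality excludes $|\zeta|\ge1$. For $j=3$, it leaves only the simple root $\zeta=1$. For $j=1$, put $g=-\lambda_1/M\in(0,1)$. Multiplication by $\zeta-1$ gives $\zeta^M(\zeta-1+g)=g$. If $|\zeta|\ge1$, the left side has modulus greater than $g$ unless $\zeta=1$, which does not solve the original equation. Assumption A follows. ∎
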